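# TREND INFORMATION AND ORACLE PROPERTIES OF PENALIZED BLIND KRIGING WITH MANY INPUTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle theory of penalized blind kriging assumes that information about the mean function grows in proportion to the number of runs. With product exponential correlation on a fixed cube, this is impossible for polynomial trends. We determine when it is true for random and Latin hypercube designs as the number of inputs increases. An explicit approximation to the information matrix, with exponentially small relative error, is derived at every exponential run size. Information grows linearly up to a first critical run size, grows at a fractional rate up to a second, and then saturates. Both transitions have Gaussian profiles. In all three regimes the adaptive Lasso has the oracle properties, with the variance and all correlation parameters estimated jointly. The first critical run size is also where its cross validation advantage over ordinary kriging with the true correlation disappears.

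*Key words and phrases:* Computer model, Gaussian process model, increasing dimension, Latin hypercube design, oracle procedure, phase transition.

## 1. Introduction

A kriging model describes the output of a computer code as a mean function plus a stationary Gaussian process. Blind kriging (Joseph, Hung, and Sudjianto (2008)) selects the mean function from the data. Hung (2011) made the selection by penalized likelihood, called the method *penalized blind kriging* (PBK), and stated oracle properties for the product exponential correlation on lattice designs.

Those properties rest on the condition that $F'\Psi^{-1}F/N$ has a positive definite limit, where $F$ is the model matrix, $\Psi$ is the correlation matrix, and $N$ is the number of runs. For a fixed number $m$ of inputs in $[0,1]$, the condition fails already for the intercept, because every design has
$$1'\Psi^{-1}1\le\prod_{j=1}^m(1+\theta_j/2),\tag{1.1}$$
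where the $\theta_j$ are the correlation parameters. Bounded trend information is a familiar feature of fixed-domain asymptotics (Stein (1999)).

The right hand side of (1.1) is exponential in $m$, however, and the simulations in Hung (2011) use Latin hypercube designs with twelve inputs. This suggests a question. *For how many runs does such a design keep supplying trend information in proportion to $N$, and what happens to PBK afterwards?*

We answer it as $m\to\infty$. Let $\theta_j=\theta$, let $N\approx e^{\alpha m}$, and let $T$ be the correlation operator of one input. Proportional growth ends at $\alpha_1=-\langle1,(\log T)1\rangle$. This is strictly later than the point at which the row sums of $\Psi$ begin to diverge, so the threshold is not explained by near independence of the runs. We also find the information for every larger $\alpha$, and prove oracle properties for every $\alpha>0$.

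Earlier work on trends keeps the dimension fixed. Chu, Zhu, and Wang (2011) obtained oracle properties on increasing domains. Chang, Huang, and Ing (2014) showed that information criteria fail to select polynomial trends consistently on a fixed domain. Consistent estimation there is possible for very smooth correlations (Dette and Zhigljavsky (2021)) or rough covariates (Datta and Stein (2025)). The quantity $1'\Psi^{-1}1$ is also the *magnitude* of the design in a weighted $\ell_1$ metric, and the bound in (1.1) is the magnitude of the cube (Leinster (2013)).

The closest techniques come from kernel regression. That the high-frequency part of a kernel acts as a ridge is due to El Karoui (2010) and Mei, Misiakiewicz, and Montanari (2022), and we use this idea. Misiakiewicz and Saeed (2024) derived general deterministic approximations for independent inputs, assuming concentration of the leading eigenfunctions and of the high-frequency kernel matrix; see also Zhou et al. (2026). To our knowledge, the high-dimensional kernels treated in this literature have $N$ polynomial in $m$. Here $N$ is exponential, the runs may be dependent, and the kernel is estimated. Concentration assumptions are replaced by a pair of variational bounds and by an inequality (Lemma 1) showing that trend information saturates before the process becomes predictable.

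Section 2 describes the model and the critical exponents. The asymptotic results are in Section 3, and their consequences for design and prediction are in Section 4. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Penalized Blind Kriging with Many Inputs

### 2.1. Kriging preliminaries

The model is
$$Y(x)=f(x)'\beta+Z(x),\qquad x\in[0,1]^m,$$
where $Z$ is a centered Gaussian process with covariance $\sigma^2\psi_\theta$ and
$$\psi_\theta(h)=\exp\Big(-\sum_{j=1}^m\theta_j|h_j|\Big).$$
The candidates $f=(1,f_1,\ldots,f_p)'$ are distinct monomials of total degree at most a fixed $d$. All such monomials may be included, so $p$ may grow like $m^d$.

The outputs $y$ are observed without error at $x_1,\ldots,x_N$. Put $F=(f(x_1),\ldots,f(x_N))'$, $\Psi=(\psi_\theta(x_i-x_k))$, and $\Sigma=\sigma^2\Psi$. The log-likelihood is
$$L(\beta,\theta,\sigma^2)=-\tfrac12\{\log\det\Sigma+(y-F\beta)'\Sigma^{-1}(y-F\beta)\}.$$
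Let $\Theta=[\theta_-,\theta_+]^m\times[\sigma_-^2,\sigma_+^2]$, with fixed positive endpoints. The PBK estimate with the adaptive Lasso penalty (Zou (2006)) maximizes
$$Q=L-\lambda\sum_{j=1}^p\nu_j|\beta_j|,\qquad \nu_j=|\tilde\beta_j|^{-\gamma},\tag{2.1}$$
over $\mathbb R^{p+1}\times\Theta$. Here $\tilde\beta$ is the universal kriging estimate, obtained by maximizing $L$ over the same set.

### 2.2. An information matrix and two critical exponents

For scalar $\theta$, let $T_\theta$ be the operator on $L_2[0,1]$ with kernel $e^{-\theta|t-t'|}$. It is the inverse of $(\theta^2-d^2/dt^2)/(2\theta)$ under the boundary conditions
$$\varphi'(0)=\theta\varphi(0),\qquad\varphi'(1)=-\theta\varphi(1).\tag{2.2}$$
For $k\ge0$, let $\omega_k>0$ solve $\omega=k\pi+2\arctan(\theta/\omega)$. The eigenvalues and orthonormal eigenfunctions are
$$\kappa_k=\frac{2\theta}{\theta^2+\omega_k^2},\qquad\varphi_k(t)=\sqrt{\frac2{1+\kappa_k}}\cos\Big\{\omega_k\Big(t-\frac12\Big)+\frac{k\pi}2\Big\}.$$
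Integration gives $\langle1,\varphi_k\rangle^2=4\theta\kappa_k/\{\omega_k^2(1+\kappa_k)\}$ for even $k$, and zero for odd $k$. Define
$$\Lambda_\theta(s)=\log\langle1,T_\theta^{-s}1\rangle=\log\sum_{k\ \mathrm{even}}\frac{4\theta\,\kappa_k^{1-s}}{\omega_k^2(1+\kappa_k)},\qquad s<\frac32.\tag{2.3}$$
The reproducing kernel Hilbert space of $T_\theta$ has squared norm
$$\frac{g(0)^2+g(1)^2}{2}+\frac1{2\theta}\int_0^1(g'^2+\theta^2g^2).$$
Thus $\Lambda_\theta(0)=0$ and $\Lambda_\theta(1)=\log(1+\theta/2)$. The function $\Lambda_\theta$ is strictly convex, and the critical exponents are
$$\alpha_1(\theta)=\Lambda_\theta'(0)<\alpha_2(\theta)=\Lambda_\theta'(1).$$

For $m$ inputs, let $K=K_\theta=\otimes_jT_{\theta_j}$, with reproducing kernel Hilbert space $H$. Put
$$J(g)=\langle g,(K+N^{-1})^{-1}g\rangle=\min_{h\in H}\{\|h\|_H^2+N\|g-h\|_2^2\},\tag{2.4}$$
and let $\mathbf J$ be the symmetric matrix with $b'\mathbf Jb=J(f'b)$. Then $\mathbf J/\sigma^2$ is the information for $\beta$ when the entire surface $Y$ is observed in white noise of intensity $\sigma^2/N$.

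## 3. Asymptotic Properties

All limits are as $m\to\infty$.

**Assumption 1.** The design is independent of $Z$. It is either a simple random sample from the uniform distribution on $[0,1]^m$, or a Latin hypercube sample (McKay, Beckman, and Conover (1979)). In the latter case $x_i^{(j)}=(\pi_j(i)-U_{ij})/N$, with independent uniform permutations $\pi_j$ and independent uniform variables $U_{ij}$ on $[0,1]$.

**Assumption 2.** The true $(\theta,\sigma^2)$ lies in $\Theta$, and $m^{-1}\log N$ is bounded away from zero and infinity.

The first theorem identifies the information matrix. The symbol $\preceq$ denotes the positive semidefinite order.

**Theorem 1.** *Under Assumptions 1 and 2, there is $c>0$ such that, for large $m$, with probability at least $1-e^{-cm}$,*
$$(1-e^{-cm})\,\mathbf J\preceq F'\Psi^{-1}F\preceq(1+e^{-cm})\,\mathbf J.$$

The regimes are simplest to describe when all $\theta_j$ equal a fixed $\theta$ and the candidate list is fixed. In that case the positive definite matrices
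$$\Gamma=\int ff'\,dx,\qquad\Gamma_\infty=(1+\theta/2)^{-m}\big(\langle f_k,f_l\rangle_H\big)$$
do not depend on $m$. Write $\Lambda=\Lambda_\theta$, and let $\Phi$ be the standard normal distribution function.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $\theta_j=\theta$, and the candidate list is fixed.*

(i) *If $(\log N-m\alpha_1)/\sqrt{m\Lambda''(0)}\to z\in[-\infty,\infty]$, then*
$$F'\Psi^{-1}F/N\to_P\Phi(-z)\,\Gamma.$$

(ii) *If $m^{-1}\log N\to\alpha$, every eigenvalue of $F'\Psi^{-1}F$ is $\exp\{m\mathcal I(\alpha)+o_P(m)\}$, where*
$$\mathcal I(\alpha)=\min_{0\le s\le1}\{(1-s)\alpha+\Lambda(s)\}.$$

(iii) *If $(\log N-m\alpha_2)/\sqrt{m\Lambda''(1)}\to z\in[-\infty,\infty]$, then*
$$(1+\theta/2)^{-m}F'\Psi^{-1}F\to_P\Phi(z)\,\Gamma_\infty.$$

By (i), the condition of Hung (2011) holds for $\alpha<\alpha_1$, with the same limit as for independent errors. It holds with a smaller limit in the critical window, and fails beyond it. The exponent $\mathcal I(\alpha)$ equals $\alpha$ for $\alpha\le\alpha_1$ and $\log(1+\theta/2)$ for $\alpha\ge\alpha_2$. In between it is strictly smaller than both.

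For variable selection we return to unequal $\theta_j$ and a growing candidate list. Let $\beta_{(1)}$ contain the intercept and the nonzero coefficients, and let $\beta_{(2)}=0$ contain the rest. Matrices are partitioned accordingly.

**Assumption 3.** The true mean $\mu=f'\beta$ is a fixed polynomial. The tuning parameters satisfy $\lambda\ge1$ and $\log\lambda=o(m)$, with $\gamma\ge1$ fixed. If $\gamma=1$, then also $\log\lambda/\log m\to\infty$.

**Theorem 3.** *Under Assumptions 1 to 3, any global maximizer of (2.1) satisfies:*

(i) *with probability tending to one, $\hat\beta_{(2)}=0$ and every nonzero coefficient is selected;*

(ii) $\mathbf J_{11}^{1/2}(\hat\beta_{(1)}-\beta_{(1)})\to_D\mathcal N(0,\sigma^2I)$;

(iii) $\|\Sigma^{1/2}\hat\Sigma^{-1}\Sigma^{1/2}-I\|\to_P0$ *in operator norm.*

The limit in (ii) is that of generalized least squares with the correct variables and the true covariance. One choice of tuning parameters serves in all three regimes.

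## 4. Consequences for Design and Prediction

In this section $\theta_j=\theta$ and $m^{-1}\log N\to\alpha$. For $\theta=1$, (2.3) gives $\alpha_1\approx0.316$ and $\alpha_2\approx0.708$. Root-$N$ estimation then lasts until $N\approx1.37^m$, and the ceiling $1.5^m$ is reached at $N\approx2.03^m$.

### 4.1. Other designs and estimators

Every design has $1'\Psi^{-1}1\le N$. This bound, for metrics of negative type, is due to Gomi and Meckes; see Asao and Gomi (2025, Theorem 1.2). Together with (1.1) and Theorem 2, it shows that Latin hypercube samples are asymptotically optimal among all designs for estimating a grand mean when $\alpha\notin[\alpha_1,\alpha_2]$.

Lattices behave differently. If each input has at least two levels, with consecutive gaps $\xi_{jk}$, the Markov property gives
$$1'\Psi^{-1}1=\prod_j\Big\{1+\sum_k\tanh(\theta\xi_{jk}/2)\Big\}\le N\Big\{\frac{1+\tanh(\theta/2)}2\Big\}^m.$$
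Such lattices never have information proportional to $N$.

The kriging weights also matter. Under simple random sampling and a constant mean, the sample mean has variance
$$\sigma^2\{N^{-1}+(1-N^{-1})e^{-m\alpha_0}\},\qquad\alpha_0=-\Lambda(-1).$$
Strict convexity gives $\alpha_0<\alpha_1$. For $\alpha_0<\alpha<\alpha_1$ this variance is exponentially larger than $1/N$, while PBK is still root-$N$ consistent.

### 4.2. Prediction accuracy

For a fitted model with residual vector $r$ and correlation matrix $\hat\Psi$, the leave-one-out error, with parameters held at their full-sample estimates, is
$$\mathrm{CV}=\frac1N\sum_{i=1}^N\Big\{\frac{(\hat\Psi^{-1}r)_i}{(\hat\Psi^{-1})_{ii}}\Big\}^2.$$
We compare PBK with ordinary kriging (OK) that uses the true $\theta$ and the constant mean $\hat\mu_0=1'\Psi^{-1}y/1'\Psi^{-1}1$. Put $\bar\mu=\int\mu$.

**Theorem 4.** *Suppose Assumptions 1 to 3 hold, $\alpha\le\alpha_2$, and $z$ is as in Theorem 2(i). Then*
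$$\mathrm{CV}_{\mathrm{PBK}}\to_P\sigma^2,\qquad\mathrm{CV}_{\mathrm{OK}}\to_P\sigma^2+\Phi(-z)\int(\mu-\bar\mu)^2.$$

The same factor $\Phi(-z)$ governs the information per run and the gain from selecting the mean. Past the first transition, the interpolation term of OK absorbs the omitted trend.

## 5. Discussion

The proportional information condition, impossible for polynomial trends in fixed dimension, has a sharp range of validity when there are many inputs. The oracle properties extend beyond that range once $N$ is replaced by $\mathbf J$.

The results are asymptotic, and no finite-sample study is reported. They concern the global maximizer of (2.1), which an iterative algorithm need not find. Theorem 4 does not cover OK with $\theta$ refitted under the wrong mean. Correlation parameters tending to zero are excluded, and other power exponential correlations would need a substitute for Lemma 1.

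## Appendix

Throughout, $m$ is large, and $c,C$ are positive constants that do not depend on $m$ and may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $g_X=(g(x_1),\ldots,g(x_N))'$. The reproducing property gives
$$|w'h_X|\le\|h\|_H(w'\Psi w)^{1/2},\qquad h_X'\Psi^{-1}h_X\le\|h\|_H^2.\tag{A.1}$$
In particular, (1.1) holds.

**Lemma 1.** *There are $s\in(0,1)$ and $\delta>0$ such that, for all $\theta\in[\theta_-,\theta_+]$ and $t\in[0,1]$,*
$$\sum_k\kappa_k^{1+s}\varphi_k(t)^2\le\exp[-s\{\alpha_2(\theta)+3\delta\}].$$

**Proof of Lemma 1.** For $\rho>0$, put $\zeta=(\theta^2+2\theta/\rho)^{1/2}$. Then $\kappa_k/(\kappa_k+\rho)=(2\theta/\rho)/(\zeta^2+\omega_k^2)$. Hence
$$G_\rho(t)=\sum_k\frac{\kappa_k}{\kappa_k+\rho}\varphi_k(t)^2$$
is a positive multiple of the diagonal of the Green function of $\zeta^2-d^2/dt^2$ under (2.2). With $v(t)=(\zeta+\theta)e^{\zeta t}+(\zeta-\theta)e^{-\zeta t}$, that diagonal is a positive multiple of
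$$v(t)v(1-t)=\text{constant}+2(\zeta^2-\theta^2)\cosh\{\zeta(2t-1)\}.$$
So $G_\rho$ is smallest at $t=1/2$. Since $\sum_k\kappa_k\varphi_k(t)^2=1$, for $0<s<1$ we have
$$\sum_k\kappa_k^{1+s}\varphi_k(t)^2=\frac{\sin\pi s}\pi\int_0^\infty\rho^{s-1}\{1-\rho G_\rho(t)\}\,d\rho.$$
It therefore suffices to consider $t=1/2$.

Consider two probability distributions on the nonnegative even integers,
$$r_k=\kappa_k\varphi_k(1/2)^2=\frac{2\kappa_k}{1+\kappa_k},\qquad q_k=\frac{\langle1,\varphi_k\rangle^2}{\kappa_k(1+\theta/2)}.$$
By (2.3), $\alpha_2=\sum q_k\log(1/\kappa_k)$. The ratio
$$r_k/q_k=(1+\theta/2)\,\omega_k^2/(\theta^2+\omega_k^2)$$
is strictly increasing in $k$, as is $\log(1/\kappa_k)$. Therefore $\sum r_k\log(1/\kappa_k)>\alpha_2$.

Both series converge uniformly on $[\theta_-,\theta_+]$, so their difference is at least some $4\delta>0$. Also $\sum r_k\log^2\kappa_k\le C$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
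$$\sum_kr_k\kappa_k^s\le\exp\{-s(\alpha_2+4\delta)+Cs^2\}.$$
Taking $s$ small completes the proof. ∎

With this $\delta$, define $N_0=\exp\{\sum_j\alpha_2(\theta_j)+\delta m\}$.

**Lemma 2.** *Let $g=\sum_ub_ux^u$ have degree at most $d$. Then $J(1)\ge e^{cm}$ and*
$$m^{-C}J(1)|b|^2\le J(g)\le m^CJ(1)|b|^2.\tag{A.2}$$
*If $N\ge N_0$, then $J(g)\ge(1-e^{-cm})\|g\|_H^2$.*

**Proof of Lemma 2.** Each $T_{\theta_j}$ has trace one and second eigenvalue at least $c$. So $\|T_{\theta_j}\|\le1-c$, and $J(1)\ge(\|K\|+1/N)^{-1}\ge e^{cm}$.

Choose polynomials $\chi_k$ with $\langle\chi_k,t^l\rangle=1\{k=l\}$ for $k,l\le d$. In each coordinate with $u_j>0$, let $A_u$ act as $\phi\mapsto\langle\chi_{u_j},\phi\rangle1$, and let $B_u$ act as $\phi\mapsto\langle1,\phi\rangle t^{u_j}$. Let both act as the identity elsewhere. At most $d$ coordinates are involved, so these operators have norm at most $C$ on both $L_2$ and $H$. By (2.4), they increase $J$ by at most a constant factor.

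Since $B_u1=x^u$, we have $J(x^u)\le CJ(1)$. The triangle inequality for $J^{1/2}$ gives the upper bound in (A.2). If $x^u$ has the same degree as $g$, then $A_ug=b_u1$, so $b_u^2J(1)\le CJ(g)$. Removing all terms of top degree therefore multiplies $J(g)$ by at most $m^C$. Induction on the degree gives the lower bound. The same argument proves (A.2) with $\|\cdot\|_H^2$ in place of $J$.

For $0<\epsilon\le1/4$, the inequality $1+N\kappa\ge(N\kappa)^\epsilon$ gives
$$\|g\|_H^2-J(g)\le N^{-\epsilon}\langle g,K^{-1-\epsilon}g\rangle.$$
Two integrations by parts, using (2.2) and $|\varphi_k|\le\sqrt2$, show that $|\langle t^l,\varphi_k\rangle|\le C\omega_k^{-2}$ for $l\le d$. Thus $\langle t^l,T_\theta^{-1-\epsilon}t^l\rangle\le C$. A Taylor expansion of $\Lambda_{\theta_j}$ at one yields
$$\langle x^u,K^{-1-\epsilon}x^u\rangle\le C\prod_je^{\Lambda_{\theta_j}(1+\epsilon)}\le C\|1\|_H^2\exp\Big\{\epsilon\sum_j\alpha_2(\theta_j)+C\epsilon^2m\Big\}.$$
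For $N\ge N_0$, the $H$ version of (A.2) now gives
$$\|g\|_H^2-J(g)\le m^Ce^{-\epsilon\delta m+C\epsilon^2m}\|g\|_H^2.$$
Take $\epsilon$ small. ∎

Both designs have the following property. Given at most $N/m$ other runs, a run has conditional density at most
$$(1-1/m)^{-m}\le4.\tag{A.3}$$
An $\ell_1$ ball of radius $\epsilon m$ has volume at most $(2e\epsilon)^m$. For small $\epsilon$, a union bound over pairs then shows that, with probability at least $1-e^{-m}$,
$$\psi_\theta(x_i-x_k)\le e^{-cm}\quad\text{for all }i\ne k\text{ and all }\theta\in[\theta_-,\theta_+]^m.\tag{A.4}$$

The next lemma adapts the decoupling argument for Gram matrices (Vershynin (2012)) to dependent runs.

**Lemma 3.** *Fix $a>0$ and put $\eta=e^{-am}$. Let $n\le N$, and let $S$ be a continuous positive semidefinite kernel with $S(x,x)\le1$ whose operator satisfies $n\|S\|\le\eta^2$. Let $G^\circ$ be the matrix $G=(S(x_i,x_k))_{i,k\le n}$ with its diagonal set to zero. Then*
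$$P\Big(\max_{i,k}|G^\circ_{ik}|\le\eta,\ \|G^\circ\|>e^{-am/3}\Big)\le\exp(-e^{am/3}).$$

**Proof of Lemma 3.** Consider at most $n$ adapted positive semidefinite $l\times l$ matrices $W_i$, with $\|W_i\|\le R$ and conditional means of norm at most $b$. As in Ahlswede and Winter (2002), the Golden–Thompson inequality and $e^{W_i/R}\preceq I+2W_i/R$ give $E\operatorname{tr}\exp(\sum W_i/R)\le le^{2nb/R}$. Hence
$$P\Big(\Big\|\sum W_i\Big\|>2nb+Ru\Big)\le le^{-u}.\tag{A.5}$$
We take $u=e^{am/2}$.

Divide $\{1,\ldots,n\}$ into at most $3m$ groups of size at most $N/(2m)$, and bisect each group repeatedly. This partitions $G^\circ$ into at most $2N$ blocks $G_{AB}$ and their transposes, with $A,B$ disjoint and $|A|+|B|\le N/m$. There are at most $9m^2$ blocks between groups and $Cm$ levels of bisection. Blocks at the same level use disjoint indices, so
$$\|G^\circ\|\le Cm^2\max\|G_{AB}\|.$$

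Fix a block, with rows $r_i'$, $i\in A$. Condition on $x_i$ and reveal the runs in $B$ one at a time. The variables $S(x_i,x_k)^21\{|S(x_i,x_k)|\le\eta\}$ have conditional means at most $4\int S(x_i,x)^2dx\le4\|S\|$, by (A.3). By (A.5), their sum is at most $R=9\eta^2u$, except with probability $e^{-u}$.

Next condition on the runs in $B$ and reveal those in $A$. The matrices $r_ir_i'1\{|r_i|^2\le R\}$ have conditional means at most $4\|S\|G_{BB}$, because $S^2\preceq\|S\|S$ as operators. Apply (A.5) again. Outside an event of probability $2N^2e^{-u}$, the bound $\max|G^\circ_{ik}|\le\eta$ makes all truncations inactive, and every block satisfies
$$\|G_{AB}\|^2\le8\eta^2(1+\|G^\circ\|)+9\eta^2u^2.$$
Thus $\|G^\circ\|^2\le Cm^4\eta^2(\|G^\circ\|+u^2)$, which gives $\|G^\circ\|\le Cm^4\eta u\le e^{-am/3}$. ∎

**Proof of Theorem 1.** Fix a nonzero polynomial $g$ of degree at most $d$. Write $J=J(g)$ and $R=g_X'\Psi^{-1}g_X/J$.

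*Lower bound.* The function $v=(K+N^{-1})^{-1}g$ is continuous, since $v=N(g-Kv)$. It satisfies
$$\langle v,g\rangle=\langle v,Kv\rangle+\|v\|_2^2/N=J.$$
Put $w=v_X/N$, so that $E(w'g_X)=J$. Under either design, the average of a function $\phi\in L_2$ has variance at most $\|\phi\|_2^2/(N-1)$; for Latin hypercube samples see Owen (1997). Lemma 2 gives $\|g\|_\infty^2\le e^{-cm}J$, and so
$$\operatorname{var}(w'g_X)\le2\|g\|_\infty^2J\le e^{-cm}J^2.\tag{A.6}$$

Moreover,
$$E(w'\Psi w)=\|v\|_2^2/N+(1-1/N)\langle v,\tilde Kv\rangle,$$
where $\tilde K=K$ for simple random samples. For Latin hypercube samples,
$$\tilde K=\bigotimes_j\frac N{N-1}(T_{\theta_j}-D_j),$$
where $D_j$ has the kernel of $T_{\theta_j}$ restricted to pairs in the same stratum. Since $\|D_j\|\le1/N$, each factor is within $4/N$ of $T_{\theta_j}$. Telescoping gives $\|\tilde K-K\|\le e^{-cm}/N$. In both cases,
$$E(w'\Psi w)\le(1+e^{-cm})J.\tag{A.7}$$
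By the Cauchy–Schwarz inequality, $(w'g_X)^2\le RJ\,w'\Psi w$. So (A.6) implies that, with probability at least $1-e^{-cm}$,
$$1/R\le(1+e^{-cm})\,w'\Psi w/J.\tag{A.8}$$

*Upper bound.* We construct $U\ge0$ with $EU\le(1+e^{-cm})J$ such that, with probability at least $1-e^{-cm}$,
$$R\le(1+e^{-cm})\,U/J.\tag{A.9}$$
For $N\ge N_0$, take $U=\|g\|_H^2$ and use (A.1) and Lemma 2.

For $N<N_0$, put $\tau=e^{-\delta m}/N$. Split $K=K_>+K_\le$ according to whether the eigenvalues exceed $\tau$, and split $\Psi=\Psi_>+\Psi_\le$ correspondingly. By Lemma 1, for every $x$,
$$K_>(x,x)\le\tau^{-s}K^{1+s}(x,x)\le e^{-s\delta m}.$$
Hence every entry of $\Psi_>$ is at most $e^{-s\delta m}$ in absolute value. Using (A.4), and applying Lemma 3 to $K_\le$ with small $a$, we obtain
$$\|\Psi_\le-I\|\le e^{-cm}\tag{A.10}$$
with probability at least $1-e^{-cm}$.

Set $h=K_>(K_>+N^{-1})^{-1}g$ and $U=\|h\|_H^2+|(g-h)_X|^2$. Applying (A.1) to the kernel $K_>$ gives, for any vector $\xi$,
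$$|\xi'g_X|\le\|h\|_H(\xi'\Psi_>\xi)^{1/2}+|(g-h)_X||\xi|\le U^{1/2}\{\xi'(\Psi_>+I)\xi\}^{1/2}.$$
With $\xi=\Psi^{-1}g_X$ and (A.10), this proves (A.9). If $g_\kappa$ are the coefficients of $g$ in an eigenbasis of $K$, then
$$EU=\sum_{\kappa>\tau}\frac{g_\kappa^2}{\kappa+1/N}+N\sum_{\kappa\le\tau}g_\kappa^2\le(1+N\tau)J,$$
as required.

*Conclusion.* Let $\mathcal E$ be the event on which (A.8) and (A.9) hold. By (A.7) and the bound on $EU$,
$$E\{(R+R^{-1}-2)1_{\mathcal E}\}\le e^{-cm}.$$
The integrand is nonnegative, so $|R-1|\le e^{-cm}$ with probability at least $1-e^{-cm}$. The constants do not depend on $g$. Apply this to $g=f'\mathbf J^{-1/2}b$, where $b$ runs through the coordinate vectors and their pairwise sums. Since $p\le m^C$, polarization and a union bound finish the proof. ∎

**Proof of Theorem 2.** By Theorem 1, it suffices to study $\mathbf J$. Let $g$ be a fixed nonzero polynomial. Draw an eigenvalue $\kappa$ of $K$ with probability $g_\kappa^2/\|g\|_2^2$, and put $S=-\log\kappa$. Then $S$ is the sum of a variable with a fixed law and $m-O(1)$ independent variables with cumulant generating function $\Lambda$. The central limit theorem gives
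$$J(g)/N=\|g\|_2^2\,E(1+Ne^{-S})^{-1}\to\Phi(-z)\|g\|_2^2,$$
and (i) follows by polarization.

If the probabilities are instead $g_\kappa^2/(\kappa\|g\|_H^2)$, the summands have mean $\Lambda'(1)$ and variance $\Lambda''(1)$. Under this law $J(g)=\|g\|_H^2E(1+e^S/N)^{-1}$, which proves (iii).

For (ii), (A.2) reduces the problem to $g=1$. Under the first law, $J(1)$ is within a factor two of $E\min(e^S,N)$. Let $s$ attain $\mathcal I(\alpha)$, and let $E_s$ denote expectation after tilting by $e^{sS}$. Then
$$E\min(e^S,N)=N^{1-s}e^{m\Lambda(s)}E_s\min\{(e^S/N)^{1-s},(e^S/N)^{-s}\}.$$
The last expectation is at most one. Under the tilt, $S/m\to_P\Lambda'(s)$. This limit equals $\alpha$ if $0<s<1$, is at least $\alpha$ if $s=0$, and is at most $\alpha$ if $s=1$. In each case the expectation is at least $e^{-o(m)}$. ∎

Two more lemmas deal with the estimated covariance. Through the proof of Theorem 3, true parameter values carry a star. For $\vartheta=(\theta,\sigma^2)$, put
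$$\Delta(\vartheta)=\|\Sigma_*^{1/2}\Sigma_\vartheta^{-1}\Sigma_*^{1/2}-I\|,\qquad\|v\|_*^2=v'\Sigma_*^{-1}v.$$
The logarithm of the spectral density $\sigma^2\prod_j\theta_j/\{\pi(\theta_j^2+\omega_j^2)\}$ has uniformly bounded partial derivatives on $\Theta$. Hence, for every design,
$$\Sigma_{\vartheta_1}\preceq\exp(C\|\vartheta_1-\vartheta_2\|_1)\,\Sigma_{\vartheta_2}.\tag{A.11}$$

Fix an $e^{-m^2}$-net $\mathcal G$ of $\Theta$ in the $\ell_1$ norm, with $\log|\mathcal G|\le Cm^3$. Let $e^{-B(\vartheta)}$ be the Hellinger affinity of $\mathcal N(0,\Sigma_\vartheta)$ and $\mathcal N(0,\Sigma_*)$. In terms of the eigenvalues $l_i$ of $\Sigma_*^{-1}\Sigma_\vartheta$,
$$B(\vartheta)=\frac12\sum_i\log\frac{1+l_i}{2\sqrt{l_i}}.$$

**Lemma 4.** *There is $c_1>0$ such that, with probability tending to one, every $\vartheta\in\mathcal G$ satisfies $\Delta(\vartheta)\le e^{-c_1m}$ or $B(\vartheta)\ge e^{c_1m}$.*

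**Proof of Lemma 4.** Choose $\epsilon>0$ so that, throughout $\Theta$,
$$N\ge e^{8\epsilon m},\qquad\|K_\theta\|\le e^{-8\epsilon m},\qquad\operatorname{tr}K_\theta^2\ge e^{8\epsilon m}\|K_\theta\|^2.$$
This is possible because the second eigenvalue of each factor is bounded below. For $\vartheta\in\mathcal G$, put
$$\ell=\max(\|K_\theta\|,\|K_{\theta^*}\|),\qquad n=\min(N,\lfloor e^{-\epsilon m}/\ell\rfloor)\ge e^{7\epsilon m}/2.$$
By (A.4), Lemma 3, and a union bound, the leading $n\times n$ blocks of both correlation matrices are within $e^{-cm}$ of $I$, for all $\vartheta\in\mathcal G$, with probability tending to one.

Let $D$ be the difference of the corresponding covariance blocks. Marginalization does not decrease affinity, and these blocks have eigenvalues bounded above and away from zero. Thus $B(\vartheta)\ge c\|D\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

If $|\sigma^2-\sigma_*^2|>e^{-\epsilon m}$, the diagonal of $D$ gives $B(\vartheta)\ge ce^{5\epsilon m}$. Suppose then that $|\sigma^2-\sigma_*^2|\le e^{-\epsilon m}$. If $n=N$, we have $\Delta(\vartheta)\le e^{-cm}$. By (A.11), the same is true if $\max_j|\theta_j-\theta_j^*|\le e^{-\epsilon m}$.

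It remains to treat $n<N$ with $|\theta_j-\theta_j^*|>e^{-\epsilon m}$ for some $j$. Put
$$\phi(x,x')=\sigma^2\psi_\theta(x-x')-\sigma_*^2\psi_{\theta^*}(x-x'),\qquad V=\iint\phi^2.$$
Let $M(a)=\iint e^{-a|t-t'|}dt\,dt'$. The squared cosine of the $L_2$ angle between the two kernels is
$$\prod_k\frac{M(\theta_k+\theta_k^*)^2}{M(2\theta_k)M(2\theta_k^*)}\le\exp\{-c(\theta_j-\theta_j^*)^2\},$$
because $(\log M)''\ge c$ on compact intervals. The distance between two vectors is at least the larger norm times the sine of their angle. Therefore $V\ge ce^{6\epsilon m}\ell^2$, and $n^2V\ge ce^{4\epsilon m}$.

First consider a simple random sample. Split its first $n$ runs into halves $A$ and $A'$. The sum
$$W=|A'|\sum_{i\in A}\int\phi(x_i,x)^2dx$$
has mean at least $cn^2V$ and independent nonnegative terms bounded by $Cn\ell\le C$.

Given the runs in $A$, the variables $\sum_{i\in A}\phi(x_i,x_k)^2$, $k\in A'$, are independent with total mean $W$. They are bounded by $C$ whenever both correlation blocks on $A$ have norm at most two, since (A.1) implies $\sum_{i\in A}\psi_\theta(x_i-x)^2\le\|\Psi_{AA}\|$. Two applications of the multiplicative Chernoff bound give $\|D\|_F^2\ge ce^{4\epsilon m}$, apart from a further event of probability $2\exp(-ce^{4\epsilon m})$. A union bound over $\mathcal G$ applies.

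A Latin hypercube sample can be generated by taking the $\pi_j$ to be the coordinate ranks of a simple random sample. By the Dvoretzky–Kiefer–Wolfowitz inequality, all coordinates of the two designs then differ by at most $2mN^{-1/2}$, with probability tending to one. Each correlation changes by a relative amount at most $Cm^2N^{-1/2}$. Since the blocks have Frobenius norm at most $C\sqrt n$, the value of $\|D\|_F$ changes by at most $Cm^2$. The exponential lower bound is preserved. ∎

Write $Z=y-F\beta^*$, $G_\vartheta=F'\Sigma_\vartheta^{-1}F$, and $s_\vartheta=F'\Sigma_\vartheta^{-1}Z$. The next proof uses the standard affinity and covering argument for likelihood ratios; see Wong and Shen (1995).

**Lemma 5.** *There is $c>0$ such that, with probability tending to one, every $(\beta,\vartheta)$ with $L(\beta,\vartheta)\ge L(\beta^*,\vartheta^*)-e^{cm}$ satisfies*
$$\Delta(\vartheta)\le e^{-cm},\qquad|G_*^{-1/2}(s_\vartheta-s_*)|\le e^{-cm}.$$

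**Proof of Lemma 5.** Condition on a design for which Theorem 1 and Lemma 4 hold. Put $t=\min(N,e^{c_1m/2})$. With probability tending to one, $\|Z\|_*^2\le2N$.

Suppose $L(\beta,\vartheta)\ge L(\beta^*,\vartheta^*)-t$. By (A.11), the two log-determinants differ by at most $CmN$. Hence $(y-F\beta)'\Sigma_\vartheta^{-1}(y-F\beta)\le CmN$, and $\|F(\beta-\beta^*)\|_*\le e^{Cm}$.

This ellipsoid has an $e^{-m^2}$-net, in the norm $\|F\cdot\|_*$, with at most $\exp(m^C)$ points. Round $\beta$ to this net and $\vartheta$ to $\mathcal G$. By (A.11), rounding changes each of $L$, $\Delta$, and $G_*^{-1/2}s_\vartheta$ by at most $e^{Cm-m^2}$.

A difference in means only decreases the affinity of two normal laws. So, at any net point, Markov's inequality for the square root of the likelihood ratio gives
$$P\{L(\beta,\vartheta)-L(\beta^*,\vartheta^*)\ge-t-1\}\le\exp\{(t+1)/2-B(\vartheta)\}.$$
A union bound excludes all net points with $B(\vartheta)\ge e^{c_1m}$. Lemma 4 now gives the first assertion.

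For fixed $\vartheta$, each coordinate of $G_*^{-1/2}(s_\vartheta-s_*)$ is centered normal with variance at most $\Delta(\vartheta)^2$. With probability tending to one, all these coordinates are at most $m^2\Delta(\vartheta)$ in absolute value, simultaneously over $\mathcal G$. Since $p\le m^C$, the second assertion follows. ∎

**Proof of Theorem 3.** Put $J_0=J(1)$. The following inequalities hold with probability tending to one.

By Theorem 1 and Lemma 2, the eigenvalues of $G_*$ lie in $[m^{-C}J_0,m^CJ_0]$. Since $|G_*^{-1/2}s_*|^2$ is $\chi^2_{p+1}$, also $|s_*|\le m^CJ_0^{1/2}$. These bounds extend to $G_\vartheta$ and $s_\vartheta$ at every point covered by Lemma 5.

That lemma covers the unpenalized maximizer, so
$$|\tilde\beta-\beta^*|=|G_{\tilde\vartheta}^{-1}s_{\tilde\vartheta}|\le m^CJ_0^{-1/2}.$$
Thus $\nu_j\le C$ for nonzero coefficients, and $\nu_j\ge m^{-C}J_0^{\gamma/2}$ for zero coefficients. The penalty at $\beta^*$ is at most $C\lambda=e^{o(m)}$. Lemma 5 therefore covers the penalized maximizer too, and (iii) follows.

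Put $G=G_{\hat\vartheta}$ and $s=s_{\hat\vartheta}$. Then $\hat\beta$ maximizes the strictly concave function
$$s'(\beta-\beta^*)-\tfrac12(\beta-\beta^*)'G(\beta-\beta^*)-\lambda\sum_j\nu_j|\beta_j|.$$
Its maximizer $\bar\beta$ subject to $\beta_{(2)}=0$ satisfies
$$\bar\beta_{(1)}-\beta^*_{(1)}=G_{11}^{-1}(s_{(1)}-e),\qquad|e|\le C\lambda.\tag{A.12}$$
Hence $|s-G(\bar\beta-\beta^*)|\le m^CJ_0^{1/2}$. By Assumption 3 and $J_0\ge e^{cm}$, this is smaller than $\lambda\nu_j$ for every zero coefficient. The Karush–Kuhn–Tucker conditions give $\hat\beta=\bar\beta$. The right hand side of (A.12) tends to zero, so (i) holds.

For every $v$, $|G_{*,11}^{-1/2}v_{(1)}|\le|G_*^{-1/2}v|$. Lemma 5 and (A.12) therefore give
$$G_{*,11}^{1/2}(\hat\beta_{(1)}-\beta^*_{(1)})=G_{*,11}^{-1/2}s_{*,(1)}+o_P(1).$$
Given the design, the leading term is standard normal and of fixed dimension. By Theorem 1, $\mathbf J_{11}^{1/2}G_{*,11}^{-1}\mathbf J_{11}^{1/2}\to_P\sigma_*^2I$. This proves (ii). ∎

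**Proof of Theorem 4.** Eventually $N<N_0$, so (A.10) gives $\Psi\succeq(1-o_P(1))I$. For PBK, Theorem 3(iii) and a comparison of diagonals give $\hat\sigma^2/\sigma^2\to_P1$, and hence
$$(1-o_P(1))\Psi\preceq\hat\Psi\preceq(1+o_P(1))\Psi.$$
The inverse of a correlation matrix has diagonal entries at least one. For both methods, therefore,
$$\mathrm{CV}=(1+o_P(1))|\hat\Psi^{-1}r|^2/N.$$
Given the design, $|\Psi^{-1}Z|^2$ has mean $\sigma^2\operatorname{tr}\Psi^{-1}=\sigma^2N(1+o_P(1))$ and variance $O_P(N)$.

For PBK, $r=Z-F(\hat\beta-\beta)$. We have $\|\hat\Psi^{-1}-\Psi^{-1}\|=o_P(1)$ and $|Z|^2=O_P(N)$. Theorems 1 and 3 give $|\hat\Psi^{-1}F(\hat\beta-\beta)|=O_P(1)$. The first limit follows.

For OK, put $g=\mu-\bar\mu$, $w=\Psi^{-1}g_X$, and $a=\Phi(-z)\|g\|_2^2$. Then $r=Z+g_X-(\hat\mu_0-\bar\mu)1$, and
$$(\hat\mu_0-\bar\mu)^2\,1'\Psi^{-1}1=\frac{\{1'\Psi^{-1}(Z+g_X)\}^2}{1'\Psi^{-1}1}=o_P(N).$$
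Indeed, the contribution of $Z$ is $O_P(1)$. That of $g$ is $o_P(N)$ by Theorem 2(i), using $\int g=0$ if $z<\infty$ and the Cauchy–Schwarz inequality if $z=\infty$. Also
$$|w|^2/N\le(1+o_P(1))\,w'g_X/N=a+o_P(1),\tag{A.13}$$
so $w'\Psi^{-1}Z=O_P(\sqrt N)$. It remains to prove the reverse of (A.13) when $a>0$.

Let $h$ be the projection of $g$ on the eigenspaces of $K$ with eigenvalue above $(\log m)/N$. Then $\|h\|_H^2=o(N)$. The central limit theorem used for Theorem 2(i) shows that $V=|(g-h)_X|^2/N$ has $EV\to a$. By (A.1),
$$a+o_P(1)=w'g_X/N\le o_P(1)+(V|w|^2/N)^{1/2}.$$
With (A.13), this gives $V\ge a-o_P(1)$. Since $V\ge0$ and $EV\to a$, it follows that $V\to_Pa$. The last display then gives $|w|^2/N\ge a-o_P(1)$. ∎
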